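# Can the Covering Number Replace the Number of States in POMDP Planning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) can be solved approximately in time polynomial in the covering number of its reachable belief space and in its number of states. We ask whether the second dependence can be dropped when the POMDP is given by a simulator and has exponentially many states. The answer turns on cryptography. If auxiliary-input one-way functions do not exist, then planning takes time polynomial in the covering number, the horizon, and the size of the simulator. If learning with errors is hard, then no such algorithm exists, even for factored POMDPs with two actions and no observations. Unconditionally, both lower and upper bounds on the optimal value have Arthur–Merlin proofs, so the problem is not NP-hard unless the polynomial hierarchy collapses. The algorithm rests on a filter that uses only inner products between finitely many beliefs and whose errors accumulate additively.

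## 1 Introduction

The difficulty of a POMDP is traditionally judged by its number of states $|S|$. Hsu, Lee, and Rong [14] argued that a better measure is the covering number of $\mathcal R(b_0)$, the set of beliefs reachable from the initial belief $b_0$. They gave a planner whose running time is polynomial in this number. Their planner stores beliefs as vectors, however, and spends $O(|S|^2)$ time on each update. The number of states is absent from their bound because it is treated as a constant.

Consider their motivating problem, Tag. Add to it one hundred hidden binary variables that are redrawn at every step and affect nothing else. The covering number is unchanged and the simulator is only slightly longer, but the number of states grows by a factor of $2^{100}$. Here the redundancy is easy to remove by hand. Can an algorithm always exploit a small covering number, given only the code of the simulator?

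We first reduce planning to the task of sampling the hidden state behind a *typical* simulated run (Theorem 1). This task is easy for all simulators unless auxiliary-input one-way functions exist. The covering number is essential to the reduction: for POMDPs given by matrices, inference is always easy, yet approximating the value is NP-hard [14].

We then show that the remaining obstacle is real. Under the learning with errors (LWE) assumption, planning is hard even when the covering number is polynomial at an exponentially small radius (Theorem 2). So the covering number does not replace the number of states.

Finally, we show that a small covering number still rules out NP-hardness, unless the polynomial hierarchy collapses (Theorem 3). The reason is that a small cover can be approximated by beliefs that have small sampling circuits. These circuits certify that no policy achieves a given value. Theorems 1 and 3 both depend on tracking a belief without writing it down, which we treat in Section 5.

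## 2 Related Works

The covering number has been applied to learning [28], heuristic search [27], and offline learning [29]. Quasi-polynomial planners are known for observable [11] and decodable [9] POMDPs, and belief quantization has been used to design small controllers [19]. These planners work with explicit models.

Simulation can remove the dependence on $|S|$ at a cost exponential in the horizon [17]. Monte Carlo value iteration [5] avoids enumerating states, but its guarantee assumes a set of beliefs that already covers well. McAllester and Singh [22] asked for conditions under which planning is polynomial in the number of state variables. To our knowledge, the complexity of planning under a covering assumption alone, with exponentially many states, has not been studied.

Arthur–Merlin games have been connected to factored MDPs [2] and to the mixing times of succinct Markov chains [7]. Cryptographic lower bounds are known for exploration in unknown environments [12]. That prediction is easy without one-way functions goes back to Impagliazzo and Levin [15]. Planning is different because a good policy may visit histories that no known policy produces.

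Several of our tools are borrowed. Optimistic Lipschitz backups come from C-PACE and its Bayesian version [24, 20]. The hard instance uses Regev's encryption scheme and the guessing step of his search-to-decision reduction [25]. Our filter applies the convexity argument behind Kirszbraun's extension theorem [18] to square roots of beliefs. Its closest precedent is the relative-entropy projection of Liu and Moitra [21], which prevents errors from compounding when sampling from a low-rank sequence model. Their learner may condition on any history, an ability that we lack.

## 3 Preliminaries

A POMDP is given by a *simulator*. The states are bit strings, and the action set $A$ and observation set $O$ are listed explicitly. Three Boolean circuits are supplied. The first samples the initial belief $b_0$. The second samples the next state and observation from $P(s',o\mid s,a)$. The third computes a reward $R(s,a)\in[0,1]$.

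For a nonnegative vector $u$ indexed by states, let
$$(M_{a,o}u)(s')=\sum_s P(s',o\mid s,a)\,u(s).$$
At belief $b$, action $a$ yields observation $o$ with probability $p(o\mid b,a)=\|M_{a,o}b\|_1$. The belief then becomes $\tau(b,a,o)=M_{a,o}b/p(o\mid b,a)$. The reachable space $\mathcal R(b_0)$ consists of the beliefs obtained from $b_0$ by updates of positive probability. Its covering number $\mathcal C(\delta)$ is the least number of open $l_1$ balls of radius $\delta$ that cover it.

A policy $\pi$ maps histories deterministically to actions, and $b_t$ denotes the belief at time $t$. With discount factor $\gamma$, put $w_t=(1-\gamma)\gamma^t$. The normalized value of $\pi$ is $V^\pi=\sum_t w_t\,\mathrm E R(s_t,a_t)\in[0,1]$, and $V^*$ is its maximum. For an accuracy $\epsilon\in(0,1)$, we fix
$$H=\left\lceil\frac{\ln(8/\epsilon)}{1-\gamma}\right\rceil,\qquad \rho=\frac{\epsilon}{1000H^2},\qquad \delta=\frac{\rho^2}{8}.$$
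Let $W^\pi$ and $W^*$ be the corresponding values when only the times $t<H$ count. Then $0\le V^\pi-W^\pi\le\epsilon/8$.

**Definition 1** An instance of *small-cover planning* consists of a simulator, $\gamma$, $\epsilon$, and an integer $N$, with the promise that $\mathcal C(\delta)\le N$. The task is to output an estimate of $V^*$ within $\epsilon$ and a circuit for a policy $\pi$ with $V^\pi\ge V^*-\epsilon$. *Polynomial* means polynomial in the input length, $N$, $1/\epsilon$, and $1/(1-\gamma)$.

The radius $\delta$ depends on neither $N$ nor the number of states.

It is convenient to use the Hellinger distance $d(u,v)=\|\sqrt u-\sqrt v\|$. Square roots are taken entrywise, and an unmarked norm is Euclidean. Any beliefs $b,c$ satisfy $d(b,c)\le\sqrt2$ and
$$d(b,c)^2\le\|b-c\|_1\le 2d(b,c).\tag{1}$$
Hence a linear function of the belief with coefficients in $[0,1]$ is 1-Lipschitz in $d$. This applies to the expected reward $R(b,a)$. It also applies to the optimal value-to-go, which is a maximum of such functions.

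**Lemma 1** *Fix an action $a$.*

*(i) For nonnegative $u,v$, we have $\sum_o\langle\sqrt{M_{a,o}u},\sqrt{M_{a,o}v}\rangle\ge\langle\sqrt u,\sqrt v\rangle$. Equivalently, $\sum_o d(M_{a,o}u,M_{a,o}v)^2\le d(u,v)^2$.*

*(ii) If $U$ is $K$-Lipschitz in $d$, then $b\mapsto\sum_o p(o\mid b,a)\,U(\tau(b,a,o))$ is $2K$-Lipschitz.*

**Proof.** For (i), apply the Cauchy–Schwarz inequality for each pair $(s',o)$ and sum. The two forms are equivalent because total mass is preserved.

For (ii), let $p,q$ be the observation distributions at $b,c$. Let $d_o$ be the distance between the two updated beliefs, or zero if either is undefined. Put $\alpha=d(p,q)$ and $\beta^2=\sum_o\sqrt{p_oq_o}\,d_o^2$. Since
$$d(M_{a,o}b,M_{a,o}c)^2=(\sqrt{p_o}-\sqrt{q_o})^2+\sqrt{p_oq_o}\,d_o^2,$$
part (i) gives $\alpha^2+\beta^2\le d(b,c)^2$. A maximal coupling of $p$ and $q$ disagrees with probability at most $\alpha$. The two expectations of $U$ therefore differ by at most
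$$K\sum_o\min(p_o,q_o)\,d_o+\sqrt2K\alpha\le K(\beta+\sqrt2\alpha)\le\sqrt3K\,d(b,c).\qquad\square$$

We plan over a list of beliefs $c_1=b_0,c_2,\dots,c_m$, called *landmarks*, which need not be reachable. For a constant $K\ge1$, set $v_H(j)=0$ and define backwards in time
$$\begin{aligned}
U_{t+1}(b)&=\min_i\{v_{t+1}(i)+Kd(b,c_i)\},\\
Q_t(j,a)&=w_tR(c_j,a)+\sum_o p(o\mid c_j,a)\,U_{t+1}(\tau(c_j,a,o)),\\
v_t(j)&=\max_aQ_t(j,a).
\end{aligned}$$

**Lemma 2** *For any landmarks, $v_0(1)\ge W^*$. Suppose further that a policy $\pi$ computes an index $j_t$ from the history at each time $t\le H$, with $j_0=1$, and plays actions with $Q_t(j_t,a_t)\ge v_t(j_t)-\eta$. Then*
$$v_0(1)-W^\pi\le H\eta+4K\sum_{t=1}^H\mathrm E\,d(b_t,c_{j_t}).$$

**Proof.** If $v_{t+1}$ bounds the optimal value-to-go from above at the landmarks, then $U_{t+1}$ does so everywhere, by the Lipschitz property. The first claim follows by induction.

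Write $d_t=d(b_t,c_{j_t})$. The function $U_{t+1}$ is $K$-Lipschitz. Conditionally on the history at time $t$, Lemma 1 gives
$$v_t(j_t)\le\eta+w_tR(b_t,a_t)+(2K+1)d_t+\mathrm E\,U_{t+1}(b_{t+1}).$$
Also $U_{t+1}(b_{t+1})\le v_{t+1}(j_{t+1})+Kd_{t+1}$. Take expectations and sum over $t$, using $d_0=0$. $\square$

The recursion needs only polynomially many numbers. With $p_o=p(o\mid c_j,a)$ and $\Delta_{jaoi}=d(M_{a,o}c_j,\,p_oc_i)$, it reads
$$Q_t(j,a)=w_tR(c_j,a)+\sum_o\min_i\big\{p_ov_{t+1}(i)+\sqrt{p_o}\,K\Delta_{jaoi}\big\}.\tag{2}$$
It is monotone in the entries $K\Delta_{jaoi}$. It is also stable when these entries are bounded by a constant. Perturb the rewards, the entries, and the $p_o$ by at most $\xi\le1$, keeping $(p_o)$ a probability vector. Each level then inherits the previous error and adds at most $\mathrm{poly}(H,|O|)\sqrt\xi$. Inverse-polynomial accuracy in the data therefore suffices.

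## 4 The Covering Number and the Complexity of Planning with a Simulator

We begin by showing that inference on typical runs is the only obstacle to small-cover planning.

**Definition 2** An *inverter* is a randomized algorithm $\mathrm{Inv}$ with the following property. For every circuit $F$ and integer $k\ge1$, if $x$ is uniform and $y=F(x)$, then the laws of $(x,y)$ and $(\mathrm{Inv}(F,y,k),y)$ are within $l_1$ distance $1/k$. It is *efficient* if it runs in time $\mathrm{poly}(|F|,k)$.

An *auxiliary-input one-way function* is a polynomial-time computable family $\{f_z\}$ that no randomized polynomial-time algorithm inverts, on a random input, with inverse-polynomial probability for all sufficiently long $z$. If no such family exists, then an efficient inverter exists. This is the theorem of Impagliazzo and Luby [16] in its auxiliary-input form; see [23, 3].

**Theorem 1** *If an efficient inverter exists, then a randomized polynomial-time algorithm solves small-cover planning with probability at least $2/3$. Thus, if there is no such algorithm, auxiliary-input one-way functions exist.*

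An inverter promises nothing about a history that we choose ourselves, so we must find beliefs by running policies. Those policies need to track their own beliefs. If they did so by calling the inverter, each new policy would have to invert the preceding inverter, and the running time would be raised to a power in every round. We avoid this with the filter of Section 5.1, which needs only a table of numbers.

**Proof.** Landmarks are stored as sampling circuits. We use the inverter in two ways.

*Sampling a belief.* Given a circuit for a policy, let $F$ map the coins of a $t$-step simulation to the resulting history. Draw a history $h$ from $F$. Form the circuit that runs $\mathrm{Inv}(F,h,k)$ and outputs the state at time $t$ produced by the returned coins. By Definition 2, its output distribution $c$ satisfies $\mathrm E\|c-b_t\|_1\le1/k$. By (1) and Markov's inequality, $d(c,b_t)\le\rho/2$ except with probability $4/(k\rho^2)$.

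*Estimating an inner product.* Let $X,Y$ be distributions on $S\cup\{\bot\}$ given by circuits. Let $F$ toss a fair coin and output a sample $s$ of $X$ or of $Y$ accordingly. The posterior probability of the first case is $\theta(s)=X(s)/(X(s)+Y(s))$, and
$$\sum_{s\in S}\sqrt{X(s)Y(s)}=\mathrm E\Big[2\sqrt{\theta(s)(1-\theta(s))}\;\mathbf 1_{s\ne\bot}\Big].$$
Inverting $s$ independently $k$ times gives a frequency $\hat\theta$ with $\mathrm E|\hat\theta-\theta|\le k^{-1}+k^{-1/2}$. The function $2\sqrt{\theta(1-\theta)}$ is $\frac12$-Hölder, so using $\hat\theta$ causes a bias of $O(k^{-1/4})$. Averaging estimates the sum to any inverse-polynomial accuracy with high probability.

Each vector $M_{a,o}c_j$ is the restriction to $S$ of such a distribution: simulate one step from $c_j$, and output $\bot$ unless the observation is $o$. We can therefore estimate all inner products among the vectors $\sqrt{c_j}$ and $\sqrt{M_{a,o}c_j}$. These give the distances in (2), because
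$$\Delta_{jaoi}^2=2p_o-2\sqrt{p_o}\,\big\langle\sqrt{M_{a,o}c_j},\sqrt{c_i}\big\rangle.$$
The rewards and the $p_o$ are estimated by direct simulation.

*The algorithm.* Start with the single landmark $b_0$. Perform $J=\lceil20N/\rho^2\rceil$ rounds of the following steps.

1. Estimate the inner products, and compute every $Q_t(j,a)$, with $K=1$, to within $\rho/2$.
2. Build the filter of Proposition 1 with $\eta=\rho$. The policy of this round obtains $j_t$ from the filter and maximizes the estimate of $Q_t(j_t,\cdot)$. From time $H$ on, it plays a fixed action.
3. Simulate this policy once for $H$ steps. For each belief $b_t$ along the run, add a sampling circuit as a new landmark.

Finally, estimate $W^\pi$ to within $\epsilon/8$ for each of the $J$ policies, with total failure probability at most $1/10$. Return the best policy and its estimate.

There are at most $1+JH$ landmarks. A policy contains only numerical tables and the filter, so its size is bounded by a fixed polynomial. A landmark contains one call to the inverter on a simulation of such a policy. Step 1 calls the inverter on circuits containing landmarks. The calls are thus nested to depth two, and the total time is polynomial.

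*Correctness.* Choose $k$ and the sample sizes so that, except with probability $1/J$, all estimates in step 1 are accurate and every new landmark is within distance $\rho/2$ of its intended belief. Call this event $\mathcal E$.

Call a round *novel* if its run visits a belief at distance more than $\rho$ from all landmarks of earlier rounds, including $b_0$. Select one such belief from each novel round. On $\mathcal E$, the selected beliefs are pairwise more than $\rho/2$ apart in $d$. By (1), they are more than $\rho^2/4=2\delta$ apart in $l_1$. They are all reachable, so there are at most $N$ novel rounds.

Let $q_i$ be the probability that round $i$ is novel, conditioned on everything before its run. Then $\mathrm E\sum_iq_i\le N+1\le2N$. With probability at least $9/10$, we have $\sum_iq_i\le20N$, so some round has $q_i\le\rho^2$. Under the policy $\pi$ of that round, for every $t\le H$,
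$$\mathrm E\min_jd(b_t,c_j)^2\le\rho^2+2q_i\le(2\rho)^2.$$
On $\mathcal E$, Proposition 1 then gives $\mathrm E\,d(b_t,c_{j_t})\le24H\rho$. By Lemma 2,
$$W^*-W^\pi\le H\rho+96H^2\rho\le\epsilon/10.$$
The final selection loses at most $\epsilon/4$, and truncation loses at most $\epsilon/8$. Both outputs are therefore within $\epsilon$. The total failure probability is at most $1/J+1/5<1/3$. $\square$

We next show that the inverter cannot be dispensed with. For a dimension $n$, let $q\in[n^3,2n^3]$ be prime. Let $B\in\mathbb Z_q^{m\times n}$ and $\sigma\in\mathbb Z_q^n$ be uniform, where $m$ is polynomial in $n$. Let $e\in\mathbb Z^m$ have independent rounded Gaussian entries of standard deviation $n$. The *LWE assumption* says that no randomized polynomial-time algorithm distinguishes $(B,B\sigma+e)$ from a uniform pair $(B,u)$ with constant advantage. A distinguisher would give polynomial-time quantum algorithms that approximate worst-case lattice problems within polynomial factors [25].

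**Theorem 2** *Under the LWE assumption, no randomized polynomial-time algorithm produces either output of small-cover planning with $\epsilon=1/4$. This holds for POMDPs with two actions, no observations, a known initial state, and binary state variables that each depend on the action and at most three previous variables. It holds even if the covering number is polynomial at radius $2^{-L^{\Omega(1)}}$, where $L$ is the input length.*

**Proof.** The hidden state is a random ciphertext, and the agent enters a decryption key one coordinate at a time. A wrong coordinate makes the rest of the ciphertext uniform, so all wrong keys lead to nearly the same belief.

Given $(B,u)$ with $m=\lceil(n+1)\log_2q\rceil+4n$, consider the following computation modulo $q$.

- Stage $0$ draws $r\in\{0,1\}^m$ uniformly and outputs $(x_1,\dots,x_n,y)=(r^\top B,\,r^\top u)$.
- Stage $i$, for $1\le i\le n$, reads $\lceil\log_2q\rceil$ binary actions as a number $g$. It maps $(x_i,\dots,x_n,y)$ to $(x_{i+1},\dots,x_n,\,y-gx_i)$.
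- The last stage outputs 1 if $y$ has a representative of absolute value at most $q/10$, and 0 otherwise.

Write this as a layered circuit of polynomial size, with layers $1,\dots,\ell$. Each gate has at most two inputs, taken from the previous layer, the current action, or a coin of its own. The last layer of each stage holds only that stage's output, and the final gate copies a single wire.

The POMDP has one variable for each gate, and clock bits $\kappa_0,\dots,\kappa_\ell$. Initially only $\kappa_0$ is 1. At each step the clock shifts forward, and each variable in layer $t$ becomes its gate value multiplied by $\kappa_{t-1}$. As an exception, the output variable stays at 1 once set. The reward is the output variable. At time $t\le\ell$, only layer $t$ and $\kappa_t$ can be nonzero, and the state is constant from time $\ell+1$ on. Take $\gamma=1-1/(10\ell)$. The value of a policy is $\gamma^\ell$ times its probability of output 1, and $\gamma^\ell\ge0.9$.

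We use the leftover hash lemma [13]: if $r$ is uniform on a fixed set $T\subseteq\{0,1\}^m$ and $B'\in\mathbb Z_q^{m\times k}$ is uniform, then the expected $l_1$ distance of the law of $r^\top B'$ from uniform is at most $\sqrt{q^k/|T|}$. Let $\nu_i$ be the uniform distribution on the outputs of stage $i$. Whatever $g$ is, stage $i$ maps $\nu_{i-1}$ to $\nu_i$.

*Suppose $u$ is uniform.* The output of stage 0 has expected distance at most $\sqrt{q^{n+1}/2^m}\le2^{-2n}$ from $\nu_0$. With probability at least $1-2^{-n}$, the distance is at most $2^{-n}$. Markov kernels do not increase $l_1$ distance, so the output of each stage $i$ is within $2^{-n}$ of $\nu_i$. Hence $V^*\le1/5+1/q+2^{-n}\le0.3$ for large $n$.

*Suppose $u=B\sigma+e$.* Fix $\sigma$ and $e$. Define $\mu_i$ by taking $x_{i+1},\dots,x_n$ uniform and setting
$$y=\sum_{k>i}x_k\sigma_k+Z,$$
where $Z$ is independent of the $x_k$ and has the law of $r^\top e\bmod q$. Apply the leftover hash lemma separately on each level set of $r^\top e\bmod q$. The expected distance of the output of stage 0 from $\mu_0$ is at most
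$$\sum_{z\in\mathbb Z_q}\sqrt{\Pr[Z=z]\,q^n/2^m}\le\sqrt{q^{n+1}/2^m}\le2^{-2n}.$$
Again the distance is at most $2^{-n}$ with probability at least $1-2^{-n}$.

If $g\equiv\sigma_i$, stage $i$ maps $\mu_{i-1}$ to $\mu_i$. Otherwise the new $y$ contains the term $(\sigma_i-g)x_i$. This term is uniform and independent of $Z$ and the remaining $x_k$, so the image is $\nu_i$. Thus the output of stage $i$ is always within $2^{-n}$ of $\mu_i$ or $\nu_i$.

Entering $\sigma$ leaves $y=r^\top e$. With probability $1-o(1)$, we have $\|e\|_1\le mn^{5/4}\le q/10$, and then $V^*\ge0.9$.

It remains to count beliefs in the two cases. Stage 0 has one belief per time step. In any later stage, the belief is the image of the preceding stage's output under one of at most $2q$ kernels, determined by the actions read so far. So $N=4q(\ell+2)$ balls of radius $2^{1-n}$ cover $\mathcal R(b_0)$. For large $n$ this radius is below $\delta$, and the promise holds with probability $1-o(1)$ in both cases.

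An estimate of $V^*$ within $1/4$ distinguishes the two cases. So does a $1/4$-optimal policy, whose value can be estimated by simulation. $\square$

One might hope to replace LWE by the assumption $\mathrm P\ne\mathrm{NP}$. Our last theorem is a barrier to this. Recall that MA is the class of problems whose positive instances have short proofs checkable in randomized polynomial time. In AM, the prover may first see the verifier's coins. We use the promise versions of both classes. The *gap problem* asks, for a small-cover instance and a threshold $\lambda$, whether $V^*\ge\lambda+\epsilon$ or $V^*\le\lambda$. Here $N$, $1/\epsilon$, and $1/(1-\gamma)$ are bounded by the input length.

**Theorem 3** *The gap problem is in MA, and its complement is in AM. Hence it is not NP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses.*

**Proof.** Proposition 2 provides an automaton with at most $N$ nodes, whose node at time $t$ is $I_t$, and landmarks $c_{t,i}$ with polynomial-size sampling circuits. They satisfy $\mathrm E\,d(b_t,c_{t,I_t})\le5H\rho$ under every policy that depends only on $(t,I_t)$.

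Apply Lemma 2 to these landmarks with $K=8$, $\eta=0$, and $j_t=(t,I_t)$. The greedy policy $\pi$ does depend only on $(t,I_t)$. Therefore
$$W^*\le v_0(1)\le W^\pi+160H^2\rho=W^\pi+0.16\epsilon.\tag{3}$$

For membership in MA, the prover sends the automaton and the action table of $\pi$. If $V^*\ge\lambda+\epsilon$, then $W^\pi\ge\lambda+0.7\epsilon$. If $V^*\le\lambda$, then every policy has $W^\pi\le\lambda$. Simulation distinguishes these cases.

For the complement, we need a way to prove that two samplable distributions $X,Y$ are close. There is an AM protocol that accepts when their total variation distance is at most $1/3$ and rejects when it is at least $2/3$ [26, 10, 1]. Given $D<\sqrt2$, apply it to $k=\lceil4/D^2\rceil\le6/D^2$ independent copies. Inner products of square roots multiply, so
$$1-\tfrac12d(X^k,Y^k)^2=\big(1-\tfrac12d(X,Y)^2\big)^k.$$
If $d(X,Y)\le D/8$, then by (1) the total variation distance of the products is at most $\sqrt6/8<1/3$. If $d(X,Y)>D$, it is at least $1-e^{-2}>2/3$. We thus have a test that accepts when $d(X,Y)\le D/8$ and rejects when $d(X,Y)>D$. For $D\ge\sqrt2$, the test simply accepts.

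The test applies to $\Delta_{jaoi}$. Simulate one step from $c_j$ with action $a$, and output $\bot$ unless the observation is $o$. If it is $o$, let $X$ output the new state and let $Y$ output a fresh sample of $c_i$. Then $d(X,Y)=\Delta_{jaoi}$.

Fix a sufficiently small inverse polynomial $\xi$. The protocol for $V^*\le\lambda$ is as follows.

1. The prover sends circuits for landmarks $c_2,\dots,c_m$ and numbers $D_{jaoi}\in[\xi,16]$. The verifier sets $c_1=b_0$.
2. The verifier estimates the rewards and observation probabilities. It evaluates (2) to within $\epsilon/8$, with $D_{jaoi}$ in place of $K\Delta_{jaoi}$. It rejects if the resulting value of $v_0(1)$ exceeds $\lambda+\epsilon/2$.
3. The parties run amplified closeness tests in parallel for all pairs $(\Delta_{jaoi},D_{jaoi})$. The verifier accepts if every test accepts.

If $V^*\le\lambda$, the prover sends the landmarks of (3) and numbers with $8\Delta_{jaoi}\le D_{jaoi}\le8\Delta_{jaoi}+2\xi$. For small enough $\xi$, this rounding changes the result by at most $\epsilon/8$. With high probability, the verifier computes at most $\lambda+0.16\epsilon+\epsilon/4$, and all tests accept.

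Now suppose $V^*\ge\lambda+\epsilon$. If some $\Delta_{jaoi}>D_{jaoi}$, the corresponding test rejects with high probability. Otherwise, by monotonicity, the recursion in step 2 dominates the recursion with $K=1$. Lemma 2 holds for arbitrary landmarks, so its exact value is at least $W^*\ge\lambda+7\epsilon/8$. Step 2 then rejects with high probability.

The protocol uses public coins and a constant number of rounds, so the complement is in AM [4]. NP-hardness of the gap problem would give $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [8]. $\square$

## 5 Bounding the Tracking Error

We now prove the two propositions used above. Neither needs a computational assumption.

### 5.1 Filtering with Inner Products

Suppose the true beliefs stay near the landmarks under some policy. The obvious filter updates its current landmark and rounds to the nearest one. However, the updated landmark need not be a belief that the policy visits. The rounding cost can then be as large as the error already made, and the resulting bound doubles at each step. We instead let the filter move between landmarks in a way that preserves its correlation with all of them at once.

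**Proposition 1** *Let $c_1=b_0,\dots,c_m$ be beliefs, and let $\eta\in(0,1)$. Suppose the inner products among the vectors $\sqrt{c_j}$ and $\sqrt{M_{a,o}c_j}$ are given to a sufficiently small error $1/\mathrm{poly}(m,|A|,|O|,1/\eta)$. In time $\mathrm{poly}(m,|A|,|O|,H,1/\eta)$, one can build a deterministic circuit that maps histories to indices $j_t$, with $j_0=1$, such that for every policy and every $t\le H$,*
$$\mathrm E\,d(b_t,c_{j_t})\le8H(r+\eta),\qquad\text{where } r^2=\max_{t'\le H}\mathrm E\min_jd(b_{t'},c_j)^2.$$

**Proof.** Let $G$ be the Gram matrix of the $D=m(1+|A||O|)$ listed vectors. The columns of $G^{1/2}$ have the same inner products as these vectors. After padding $\mathbb R^S$ with extra coordinates, we may therefore regard $\mathbb R^D$ as a subspace in which the columns *are* the listed vectors.

Suppose the entries of $G$ are known within $\xi$. Projecting the estimate onto the positive semidefinite cone gives $\hat G$ with $\|\hat G-G\|_{\rm op}\le D\xi$. Then $\|\hat G^{1/2}-G^{1/2}\|_{\rm op}\le\sqrt{D\xi}$ [6, Theorem X.1.1]. So the listed vectors are available in coordinates to any inverse-polynomial accuracy.

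Put $x_j=\sqrt{c_j}$ and $Y_a(b)=(\sqrt{M_{a,o}b})_{o\in O}$. For a given action $a$, put $y_j=Y_a(c_j)$. All of these are unit vectors. By Lemma 1, $\langle y_i,y_j\rangle\ge\langle x_i,x_j\rangle$. Hence $\|\sum_j\omega_jy_j\|\ge\|\sum_j\omega_jx_j\|$ for every probability vector $\omega$. For any $z\in\mathbb R^D$, the minimax theorem gives
$$\max_{\|f\|\le\|z\|}\min_j\big(\langle f,y_j\rangle-\langle z,x_j\rangle\big)=\min_\omega\Big(\|z\|\,\Big\|\sum_j\omega_jy_j\Big\|-\Big\langle z,\sum_j\omega_jx_j\Big\rangle\Big)\ge0,$$
where $f=(f_o)_{o\in O}$ ranges over $(\mathbb R^D)^O$. The projected subgradient method therefore finds, in polynomial time, an $f$ with
$$\|f\|\le\|z\|,\qquad\langle f,y_j\rangle\ge\langle z,x_j\rangle-\eta^2\|z\|\quad\text{for all }j.\tag{4}$$
To keep the numbers short, we scale $z$ by a power of two to have norm in $[\frac12,1]$, round $f$ toward zero on a fixed fine grid, and scale back. If $z=0$, we take $f=0$.

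The filter keeps a vector $z(h)$ for the current history $h$. It starts with a vector of norm at most 1 within distance $\eta$ of $x_1$. After action $a$ and observation $o$, it solves (4) and keeps $f_o$. At each time $t\ge1$, it outputs an index $j_t$ that maximizes $\langle z,x_j\rangle$ to within $\eta^2\|z\|$.

Fix a policy. Sums over $h$ will range over all length-$t$ histories consistent with its actions. Let $\mu(h)=\sqrt{\Pr[h]}$ and $\psi(h)=\mu(h)\sqrt{b(h)}$, where $b(h)$ is the belief after $h$. Set $\psi(h)=0$ if $\Pr[h]=0$. Define
$$e_t^2=\sum_h\|z(h)-\psi(h)\|^2.$$
We have $e_0\le\eta$ and $\sum_h\mu(h)^2=1$. By (4), we also have $\sum_h\|z(h)\|^2\le1$.

Consider a history with $\mu>0$. Let $c_j$ be a nearest landmark to $b=b(h)$, at distance $r(h)$. Expanding the squares and using (4),
$$\|f-\mu y_j\|^2\le\|z-\mu x_j\|^2+2\eta^2\mu\|z\|.$$
Lemma 1 gives $\|y_j-Y_a(b)\|\le r(h)$. The triangle inequality now yields
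$$\|f-\mu Y_a(b)\|\le\|z-\psi\|+2\mu\,r(h)+\eta(\mu+\|z\|).$$
The blocks of $\mu Y_a(b)$ are exactly the vectors $\psi$ of the children of $h$. When $\mu=0$, the corresponding bound is $\|f\|\le\|z\|$. Minkowski's inequality over $h$ gives $e_{t+1}\le e_t+2r+2\eta$, and so
$$e_t\le\eta+2t(r+\eta).$$

Finally, the same expansion of squares shows that the output index satisfies
$$\|z-\mu x_{j_t}\|\le\|z-\mu x_j\|+\eta(\mu+\|z\|).$$
It follows that
$$\mu\,d(b,c_{j_t})\le2\|z-\psi\|+\mu\,r(h)+\eta(\mu+\|z\|).$$
Another application of Minkowski's inequality gives
$$\big(\mathrm E\,d(b_t,c_{j_t})^2\big)^{1/2}\le2e_t+r+2\eta\le8H(r+\eta).\qquad\square$$

### 5.2 Covers That Can Be Sampled

A point in a cover of $\mathcal R(b_0)$ may arise only from an exponentially unlikely history, so we cannot assume that it has a small sampling circuit. We replace it by the distribution of the state conditioned on an event of inverse-polynomial probability.

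**Proposition 2** *Suppose $\mathcal C(\delta)\le N$. There is a deterministic automaton with at most $N$ nodes that reads action–observation pairs; write $I_t$ for its node at time $t$. There are also beliefs $c_{t,i}$ with polynomial-size sampling circuits, with $c_{0,I_0}=b_0$, such that*
$$\mathrm E\,d(b_t,c_{t,I_t})\le5H\rho\qquad(t\le H)$$
*under every policy whose action depends only on $(t,I_t)$.*

**Proof.** Choose a reachable belief $g_i$ from each ball of a minimum cover, with $g_1=b_0$. By (1), every reachable belief is within distance $\sqrt{2\delta}=\rho/2$ of some $g_i$ in $d$. The automaton starts at node 1. On reading $(a,o)$ at node $i$, it moves to a node $i'$ with $d(\tau(g_i,a,o),g_{i'})\le\rho/2$. If the update is undefined, it moves arbitrarily.

We first bound its drift, as McAllester and Singh [22] do for the $l_1$ metric. Fix a policy, and let $u(h)=\Pr[h]\,b(h)$. Let $\hat u(h)$ be $g_{I_t}$ multiplied by the product of the probabilities $p(o\mid g_i,a)$ along the automaton's path. Both families of vectors have total mass one at each time.

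Consider the quantity $\big(\sum_hd(u(h),\hat u(h))^2\big)^{1/2}$. An exact update does not increase it, by Lemma 1. Rounding increases it by at most $\rho/2$. At time $t$ it is therefore at most $t\rho/2$. For unit vectors $x,y$ and scalars $\mu,\nu\ge0$,
$$\mu\|x-y\|\le\|\mu x-\nu y\|+|\mu-\nu|\le2\|\mu x-\nu y\|.$$
Consequently,
$$\big(\mathrm E\,d(b_t,g_{I_t})^2\big)^{1/2}\le t\rho.\tag{5}$$

Now restrict attention to the finitely many $H$-step policies that depend only on $(t,I_t)$. Each is described by a table of polynomial size. Let $\nu^\pi_{t,i}$ be the law of $s_t$ given $I_t=i$ under $\pi$. This is the conditional mean of $b_t$. Since $d(\cdot,g_i)^2$ is convex, (5) implies
$$\sum_i\Pr\nolimits^\pi[I_t=i]\;d(\nu^\pi_{t,i},g_i)\le t\rho.\tag{6}$$

Say that $\pi$ *reaches* $(t,i)$ if $\Pr^\pi[I_t=i]\ge\rho/N$. If no policy reaches $(t,i)$, put $c_{t,i}=b_0$. Otherwise, among the policies that reach it, choose one that minimizes $d(\nu^\pi_{t,i},g_i)$. The circuit for $c_{t,i}$ simulates that policy up to $\lceil(N/\rho)\ln(2/\rho^2)\rceil$ times. It outputs $s_t$ from the first run with $I_t=i$, or a fixed state if there is no such run. Its output distribution is within $\rho^2$ of the chosen $\nu^\pi_{t,i}$ in $l_1$, and hence within $\rho$ in $d$.

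Take any policy $\pi$ of the restricted form. If $\pi$ reaches $(t,i)$, then minimality gives
$$d(c_{t,i},g_i)\le d(\nu^\pi_{t,i},g_i)+\rho.$$
The nodes that $\pi$ does not reach at time $t$ have total probability at most $\rho$. By (6),
$$\mathrm E\,d(c_{t,I_t},g_{I_t})\le t\rho+\rho+\sqrt2\rho.$$
Adding (5) completes the proof. $\square$

## 6 Conclusion

Under LWE, the covering number cannot stand in for the number of states as a measure of planning time. It does limit where the difficulty can come from. With a small cover, planning reduces to inference on typical simulated runs, and near-optimality has a short interactive proof.

Two gaps remain. LWE suffices for hardness and auxiliary-input one-way functions are necessary, but we have not identified an assumption that is both. Also, Theorems 1 and 3 use a covering radius of order $\epsilon^2/H^4$, whereas radius of order $(1-\gamma)\epsilon$ suffices for explicit models [14]. We do not know whether the larger radius is enough for simulators.
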